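\documentclass{article}

\usepackage[numbers,sort]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{An elementary convergence proof for orthogonalization via Gromov-Wasserstein type feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the convergence theorem of Ryner and Karlsson for a clustering method in which a Markov kernel is repeatedly reweighted using its own diffusion distance. The proof consists of three elementary inequalities and Banach's fixed point theorem. It uses no Fredholm theory, spectral theory or compactness, requires no continuity of the kernels, and gives an explicit range for the feedback parameter and an explicit rate. We also determine in what sense the convergence is global. On a finite data set, one value of the parameter works for all starting points. On a general space, one value works for all starting points within any prescribed positive bounds. This restriction cannot be dropped: on an interval, every positive value of the parameter admits a divergent sequence of iterates and infinitely many fixed points.
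\end{abstract}

\section{Introduction}

A common way to find clusters in unlabeled data is to study a random walk on the data points, as is done with diffusion maps \cite{coifman}. Several methods repeat this construction, so that the geometry found in one step is the input to the next. Examples are iterated diffusion maps \cite{berry} and diffusion condensation \cite{huguet}, which both update the coordinates of the data. Ryner and Karlsson \cite{rk} instead update the transition probabilities. Motivated by the Gromov-Wasserstein cost, they multiply a prior kernel $q$ by $\exp(-cL_p)$, where $L_p$ is the squared diffusion distance of the current kernel $p$, and then normalize.

Their main result \cite[Theorem 3.3]{rk} states that for each prior some $c>0$ makes the iterates a Cauchy sequence, and uniqueness of the fixed point is drawn as a consequence. The proof, which is the only one we know of, linearizes the update. Most of the effort goes into the stationary distribution that appears in $L_p$, and is based on Fredholm equations and the spectrum of compact operators.

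In this paper we keep the outline of \cite{rk}, namely an invariant set followed by a contraction estimate, but we replace the linearization by a direct comparison of two kernels. The stationary distribution is then handled in two lines by a classical argument of Doeblin.

One point about the statement needs care. Theorem 3.3 of \cite{rk} does not specify the starting point, but its proof and the surrounding text indicate that a single $c$ is meant to serve for all of them. This uniform version is true on finite sets and false on an interval, and we prove both facts. On general spaces our threshold for $c$ therefore depends on bounds for the starting point.

\subsection{Our contribution}
The paper contains the following results.
\begin{itemize}[noitemsep, topsep=0pt]
\item A self-contained proof that, for every prior and every starting point, the iterates converge geometrically when $c$ is below an explicit threshold. The limit is the only fixed point in an explicit set of starting points (Theorem~\ref{thm:main}).
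\item On finite sets, convergence from all starting points to a unique fixed point, with a threshold that is independent of the starting point (Theorem~\ref{thm:finite}).
\item Examples showing that on an interval no such threshold exists, either for convergence or for uniqueness (Section~\ref{sec:examples}).
\end{itemize}

\section{Background}

We begin by recalling the iteration and the one fact about Markov kernels on which the proof rests.

\subsection{Diffusion distance and feedback}

Let $(X,\mu)$ be a measure space with $0<\mu(X)<\infty$, for example a finite set or a box in $\mathbb{R}^n$, and write $dx$ for $d\mu(x)$. Let $E(X^2)$ be the set of measurable kernels $p$ on $X^2$ such that
\[
0<\inf p\le \sup p<\infty,\qquad \int p(x,y)\,dy=1\quad\text{for all }x\in X.
\]
Distances between kernels are measured in the supremum norm $\|\cdot\|_\infty$. If $\pi_p$ denotes the stationary density of $p$, then the squared diffusion distance of Coifman and Lafon \cite{coifman} is
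\begin{equation}\label{eq:L}
L_p(x,y)=\int\frac{(p(x,w)-p(y,w))^2}{\pi_p(w)}\,dw.
\end{equation}
Given a prior $q\in E(X^2)$ and a parameter $c>0$ (called $c_2$ in \cite{rk}), Ryner and Karlsson consider the sequence $p_{n+1}=f(p_n)$ in $E(X^2)$, where
\begin{equation}\label{eq:f}
f(p)(x,y)=\frac{q(x,y)e^{-cL_p(x,y)}}{D_p(x)},\qquad
D_p(x)=\int q(x,y)e^{-cL_p(x,y)}\,dy.
\end{equation}
Dividing $\mu$ by $\mu(X)$ and multiplying all densities by $\mu(X)$ changes neither $L_p$ nor $D_p$. We therefore assume throughout that $\mu(X)=1$.

\subsection{Doeblin's inequality}

For $v\in L^1(X)$ write $(vp)(y)=\int v(x)p(x,y)\,dx$. Let $p\in E(X^2)$ satisfy $p\ge a$ for a constant $a>0$. The kernel $p-a$ is nonnegative and its rows have integral $1-a$, so
\begin{equation}\label{eq:doeblin}
\|vp\|_1=\|v(p-a)\|_1\le(1-a)\|v\|_1\qquad\text{whenever }\int v(x)\,dx=0.
\end{equation}
This argument goes back to Doeblin \cite{doeblin}. It shows that $v\mapsto vp$ is a contraction on the probability densities, so the stationary density $\pi_p=\pi_pp$ exists and is unique. As observed in \cite{rk}, $\pi_p(y)$ is an average of $p(\cdot,y)$, and hence $\pi_p\ge a$. In particular $L_p$ is bounded, and $f$ maps $E(X^2)$ into itself.

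\section{Main approach}\label{sec:main}

We first find a closed set of kernels that $f$ maps into itself, then estimate the Lipschitz constant of $f$ on this set, and finally deduce convergence.

Fix $\kappa\ge1$ such that $1/\kappa\le q\le\kappa$. For $M\ge2\kappa$, let
\begin{align*}
K_M&=\{p\in E(X^2): 1/M\le p\le M\},\\
B_M&=\{p\in E(X^2): c\|L_p\|_\infty\le\log(M/\kappa)\}.
\end{align*}
The set $K_M$ contains $q$ and is closed under uniform limits, so it is a nonempty complete metric space.

\begin{theorem}\label{thm:invariant}
If $M\ge2\kappa$ and $cM^3\le\log2$, then $f(B_M)\subset K_M\subset B_M$.
\end{theorem}

\begin{proof}
If $p\in B_M$, then $e^{-cL_p}$ takes values in $[\kappa/M,1]$, and so does its average $D_p$. Thus $\kappa/M\le f(p)/q\le M/\kappa$, which gives $f(p)\in K_M$. If $p\in K_M$, then the integrand in \eqref{eq:L} is at most $M^3$, so $cL_p\le\log2\le\log(M/\kappa)$.
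\end{proof}

The update is computed in three stages: first $\pi_p$, then $L_p$, and then $f(p)$. We use one inequality for each stage.

\begin{theorem}\label{thm:contraction}
If $M\ge2\kappa$ and $cM^3\le\log2$, then
\[
\|f(p)-f(r)\|_\infty\le3cM^6\|p-r\|_\infty\qquad\text{for all }p,r\in K_M.
\]
\end{theorem}

\begin{proof}
Let $\delta=\|p-r\|_\infty$. Since $\pi_p-\pi_r=(\pi_p-\pi_r)p+\pi_r(p-r)$, inequality \eqref{eq:doeblin} gives $\|\pi_p-\pi_r\|_1\le(1-1/M)\|\pi_p-\pi_r\|_1+\delta$, that is,
\begin{equation}\label{eq:one}
\|\pi_p-\pi_r\|_1\le M\delta.
\end{equation}

The integrand in \eqref{eq:L} has the form $s^2/t$ with $|s|\le M$ and $t\ge1/M$. On this convex region the partial derivatives of $s^2/t$ are at most $2M^2$ and $M^4$ in absolute value. Replacing $p$ by $r$ changes $s$ by at most $2\delta$, and so
\begin{equation}\label{eq:two}
\|L_p-L_r\|_\infty\le4M^2\delta+M^4\|\pi_p-\pi_r\|_1\le\tfrac32M^5\delta,
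\end{equation}
where the last step uses \eqref{eq:one} and $M\ge2$.

Finally, let $\eta=c\|L_p-L_r\|_\infty$. Replacing $p$ by $r$ changes the numerator and the denominator in \eqref{eq:f} by factors in $[e^{-\eta},e^{\eta}]$. Hence $f(r)\ge e^{-2\eta}f(p)\ge(1-2\eta)f(p)$. Since $f(p)\le M$ by Theorem~\ref{thm:invariant}, it follows from \eqref{eq:two} that
\begin{equation}\label{eq:three}
f(p)-f(r)\le2\eta M\le3cM^6\delta.
\end{equation}
The same bound holds with $p$ and $r$ interchanged.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M\ge2\kappa$ and $\theta:=3cM^6<1$. Then $f$ has exactly one fixed point $p^*$ in $B_M$. For every $p_0\in B_M$, and in particular for every $p_0\in K_M$, the iterates satisfy
\[
1/M\le p_n\le M,\qquad\|p_n-p^*\|_\infty\le M\theta^{n-1}\qquad\text{for all }n\ge1.
\]
Consequently, for any $q,p_0\in E(X^2)$ and all sufficiently small $c>0$, the sequence $\{p_n\}_n$ is a Cauchy sequence with limit in $E(X^2)$.
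\end{theorem}

\begin{proof}
Since $cM^3<1/3<\log2$, the two previous theorems show that $f$ is a contraction of $K_M$ with constant $\theta$. By Banach's theorem it has a unique fixed point $p^*$ in $K_M$. As $f(B_M)\subset K_M\subset B_M$, this is also the only fixed point in $B_M$, and $p_1\in K_M$. Thus $\|p_1-p^*\|_\infty\le M$, and the bounds follow by induction. For the last statement, choose $M$ so large that $p_0\in K_M$.
\end{proof}

This completes the proof of the convergence theorem. For the initialization $p_0=q$ proposed in \cite{rk} we may take $M=2\kappa$, so every $c<1/(192\kappa^6)$ works. Since the sets $K_M$ are nested, the limit $p^*$ does not depend on which admissible $M$ is used.

\section{Generalization to all starting points on finite sets}

In computations $X$ is a finite set. In this case a single step takes every kernel into $B_{2\kappa}$ when $c$ is small, however close to zero its entries are. The proof uses the standard fact that the stationary flow out of a set equals the flow into it (see, e.g., \cite[Chapter 1]{kelly}).

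\begin{theorem}\label{thm:finite}
Let $X$ consist of $N$ points, each of mass at least $m>0$, and let $C=\kappa^3/m$. If
\[
0<c<\min\left\{\frac1{192\kappa^6},\ \frac{m^2\log2}{C^{N-1}}\right\},
\]
then $f$ has exactly one fixed point in $E(X^2)$, and $\{p_n\}_n$ converges to it geometrically for every $p_0\in E(X^2)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} with $M=2\kappa$, it suffices to show that $r=f(p)$ belongs to $B_{2\kappa}$ for every $p\in E(X^2)$. Since $L_p(x,x)=0$ we have $m/\kappa\le D_p\le1$, and since $L_p$ is symmetric,
\[
\frac{r(y,x)}{r(x,y)}=\frac{q(y,x)D_p(x)}{q(x,y)D_p(y)}\le C.
\]
Order the points so that $\pi_r(x_1)\ge\dots\ge\pi_r(x_N)$, and note that $\pi_r(x_1)\ge1$. For $1\le j<N$, let $S=\{x_1,\dots,x_j\}$. By stationarity,
\[
\int_{S\times S^c}\pi_r(x)r(x,y)\,dx\,dy=\int_{S\times S^c}\pi_r(y)r(y,x)\,dx\,dy,
\]
as both sides equal $\int_S\pi_r(x)\,dx-\int_{S\times S}\pi_r(x)r(x,y)\,dx\,dy$. With $F=\int_{S\times S^c}r>0$, the left side is at least $\pi_r(x_j)F$ and the right side is at most $C\pi_r(x_{j+1})F$. Hence $\pi_r\ge C^{1-N}$. Together with $r\le1/m$ this gives $cL_r\le cm^{-2}C^{N-1}\le\log2$.
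\end{proof}

\section{Examples}\label{sec:examples}

The following examples are not needed for the proofs above. They show that Theorem~\ref{thm:finite} fails on an interval, and hence on any box, by taking kernels that depend on one coordinate. In both examples $X=[0,1]$ with Lebesgue measure, $q\equiv1$, and $c>0$ is arbitrary. All kernels that occur are doubly stochastic, so their stationary density is $1$.

\subsection{Infinitely many fixed points}

Divide $X$ into $N\ge2$ intervals of equal length. For $0\le\lambda<1$, let $r_\lambda(x,y)$ equal $1-\lambda+N\lambda$ if $x$ and $y$ lie in the same interval, and $1-\lambda$ otherwise. Then $L_{r_\lambda}$ equals $0$ in the first case and $2N\lambda^2$ in the second. It follows that
\[
f(r_\lambda)=r_{g(\lambda)},\qquad
g(\lambda)=\frac{1-e^{-2cN\lambda^2}}{1+(N-1)e^{-2cN\lambda^2}}.
\]
We have $g(1)<1$, and $g(1/2)>1/2$ when $N$ is large. By continuity, each large $N$ gives a fixed point $r_\lambda\in E(X^2)$ with $1/2<\lambda<1$, in addition to the fixed point $q$. The same computation on $N$ points shows that the threshold in Theorem~\ref{thm:finite} cannot depend on $\kappa$ alone.

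\subsection{A divergent sequence of iterates}

Next we construct a sequence that concentrates on the diagonal.

\begin{theorem}\label{thm:diverge}
Let $X=[0,1]$ and $q\equiv1$. For every $c>0$ there is a Lipschitz continuous $p_0\in E(X^2)$ with $p_0\ge1/4$ such that $\|p_n\|_\infty\to\infty$.
\end{theorem}

\begin{proof}
Let $p(x,y)=k(y-x)$, where $k$ is a positive, continuous, $1$-periodic density. Then $f(p)(x,y)=k^+(y-x)$, where
\[
k^+(t)=\frac{e^{-cd(t)^2}}{D},\qquad d(t)=\|k(\cdot+t)-k\|_{L^2(0,1)},\qquad D=\int_0^1e^{-cd(t)^2}dt.
\]
The function $d$ is even and satisfies $d(0)=0$ and $d(s+t)\le d(s)+d(t)$.

Let $\Lambda_h=e^{c/(576h)}$, and call $k$ \emph{$h$-concentrated} if it is $\Lambda_h$-Lipschitz and $\int_{-h}^hk\ge3/4$. Fix $0<h_0\le1/24$ so small that
\begin{equation}\label{eq:h0}
\Lambda_{h_0}\ge\max\{h_0^{-2},\,(4+\sqrt c)e^c\}.
\end{equation}
We claim that if $h\le h_0$ and $k$ is $h$-concentrated, then $k^+$ is $h/3$-concentrated.

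Write $\Lambda=\Lambda_h$. The function $d$ is $\Lambda$-Lipschitz, so $d\le1$ on $[0,1/\Lambda]$ and $1/D\le e^c\Lambda$. Since $s\mapsto e^{-cs^2}$ is $\sqrt c$-Lipschitz, the Lipschitz constant of $k^+$ is at most $\sqrt c\,e^c\Lambda^2\le\Lambda^3=\Lambda_{h/3}$.

If $2h\le|t|\le1/2$, then $(-h,h)$ and $(t-h,t+h)$ are disjoint modulo $1$, and the Cauchy-Schwarz inequality gives
\[
\frac34-\frac14\le\int_{-h}^h\big(k(s)-k(s+t)\big)\,ds\le\sqrt{2h}\,d(t).
\]
Thus $d(t)^2\ge1/(8h)$. If $h/3\le|t|\le2h$, then this bound applies to $6t$, and $d(t)\ge d(6t)/6$. For all $h/3\le|t|\le1/2$ we therefore have $d(t)^2\ge1/(288h)$, and so $k^+(t)\le\Lambda^{-2}e^c\Lambda\le1/4$. Hence $\int_{-h/3}^{h/3}k^+\ge3/4$, which proves the claim.

Now let $p_0(x,y)=k_0(y-x)$, where $k_0$ is the periodic density given by
\[
k_0(t)=\frac14+\frac3{4h_0}\max\{1-|t|/h_0,\,0\},\qquad|t|\le1/2.
\]
By \eqref{eq:h0}, $k_0$ is $h_0$-concentrated. Its $n$th iterate is then $3^{-n}h_0$-concentrated, and so $\|p_n\|_\infty\ge3^{n+1}/(8h_0)$.
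\end{proof}

The example also shows that the condition on $p_0$ in Theorem~\ref{thm:main} has the right order as $c\to0$. For small $c$, the choice $M=\kappa c^{-1/7}$ gives convergence whenever $c\|L_{p_0}\|_\infty\le\frac17\log(1/c)$. In the example $\|L_{p_0}\|_\infty\le2\|k_0-\frac14\|_2^2=3/(4h_0)$, and for small $c$ we may take $h_0=c/(1728\log(1/c))$, which makes $\Lambda_{h_0}=c^{-3}$. Thus divergence occurs with $c\|L_{p_0}\|_\infty\le1296\log(1/c)$.

\subsection{Comparison with the earlier proof and discussion}

Theorems \ref{thm:invariant}--\ref{thm:main} correspond to Theorems 3.1--3.3 of \cite{rk}, and the simplification lies in the second of them. In \cite{rk}, piecewise continuity is used to show that the Markov operator is compact, and the perturbed stationary density is obtained from a Fredholm equation and a Neumann series. Then $1/\pi_p$, $L_p$, $e^{-cL_p}$ and $1/D_p$ are expanded in turn, and the resulting local estimate is integrated along segments. Here all of this is replaced by \eqref{eq:one}--\eqref{eq:three}, which hold for measurable kernels and uniformly on $K_M$. The local contraction statement of \cite{rk} follows, since each $p\in E(X^2)$ is interior to some $K_M$ relative to $E(X^2)$.

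The ingredients are standard. Inequality \eqref{eq:one} is a case of the perturbation bounds of Seneta \cite{seneta} and Mitrophanov \cite{mitrophanov}, and the factor $e^{-2\eta}$ behind \eqref{eq:three} is the usual estimate for normalized exponential weights, used for example in \cite{mcsherry}.

The examples also locate the step in \cite{rk} that does not extend to all starting points. The proof of Theorem 3.2 there ends by using one bound for $\|f(p)\|_\infty$ on all of $E(X^2)$, whereas Theorem 3.1 there provides it only for kernels between two fixed constants. By Theorem~\ref{thm:diverge}, no such bound exists in general.

\section{Future work}

We have chosen the constants to keep the proofs short. In particular, the threshold in Theorem~\ref{thm:finite} decays rapidly with $N$, and it would be useful to know whether an inverse power of $N$ suffices for fixed $\kappa$ and equal masses. Another question is whether the iterates on a finite set always converge when $c$ is large, where several fixed points may coexist.

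{\small
\begin{thebibliography}{9}

\bibitem{berry}
Tyrus Berry and John Harlim.
\newblock Iterated diffusion maps for feature identification.
\newblock {\em arXiv preprint arXiv:1509.07707}, 2015.

\bibitem{coifman}
Ronald~R. Coifman and St\'ephane Lafon.
\newblock Diffusion maps.
\newblock {\em Applied and Computational Harmonic Analysis}, 21(1):5--30, 2006.

\bibitem{doeblin}
Wolfgang Doeblin.
\newblock Sur les propri\'et\'es asymptotiques de mouvements r\'egis par certains types de cha\^ines simples.
\newblock {\em Bulletin Math\'ematique de la Soci\'et\'e Roumaine des Sciences}, 39, 1937.

\bibitem{huguet}
Guillaume Huguet, Alexander Tong, Bastian Rieck, Jessie Huang, Manik Kuchroo, Matthew Hirn, Guy Wolf, and Smita Krishnaswamy.
\newblock Time-inhomogeneous diffusion geometry and topology.
\newblock {\em arXiv preprint arXiv:2203.14860}, 2022.

\bibitem{kelly}
Frank~P. Kelly.
\newblock {\em Reversibility and Stochastic Networks}.
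\newblock Wiley, 1979.

\bibitem{mcsherry}
Frank McSherry and Kunal Talwar.
\newblock Mechanism design via differential privacy.
\newblock In {\em 48th Annual IEEE Symposium on Foundations of Computer Science}, pages 94--103, 2007.

\bibitem{mitrophanov}
A.~Yu. Mitrophanov.
\newblock Sensitivity and convergence of uniformly ergodic {M}arkov chains.
\newblock {\em Journal of Applied Probability}, 42(4):1003--1014, 2005.

\bibitem{rk}
Martin Ryner and Johan Karlsson.
\newblock Orthogonalization of data via {G}romov-{W}asserstein type feedback for clustering and visualization.
\newblock {\em arXiv preprint arXiv:2207.12279}, 2022.

\bibitem{seneta}
Eugene Seneta.
\newblock Perturbation of the stationary distribution measured by ergodicity coefficients.
\newblock {\em Advances in Applied Probability}, 20(1):228--230, 1988.

\end{thebibliography}
}

\end{document}
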